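# Hybrid Forward-Backward Algorithms That Adapt to Unknown Smoothness and Growth

Claude

*Autonomous unpublished manuscript*

**Abstract :** We study the computation of the minimizer of $f+g$ nearest to a starting point, where $f$ and $g$ are proper lower-semicontinuous convex functions on a Hilbert space. We propose accelerated forward-backward algorithms with linesearch, of hybrid and of shrinking projection type. They converge strongly whenever a minimizer exists and $f$ is finite near the closure of $\operatorname{dom}g$, with no lower bound on the stepsizes. Suppose also that $\nabla f$ has a concave modulus of continuity $\omega$, and that $f+g$ grows away from its minimizers at least like a function $\varphi$ with $\varphi(t)/t^p$ nondecreasing for some $p>1$. Then the error in norm is $O(\varepsilon)$ after $O(n)$ gradient and proximal evaluations, where $\varepsilon n^{-1/2}\omega(\varepsilon n^{-3/2})=\varphi(\varepsilon^2)$. Neither $\omega$ nor $\varphi$ is an input, and no logarithmic factor is lost. If the space is infinite dimensional and $\varphi(t)\le t\omega(t)/384$, this worst-case bound is optimal among randomized first-order methods, up to constant factors in the error and in the number of evaluations.

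**Keywords :** forward-backward algorithm; hybrid projection method; linesearch; strong convergence; oracle complexity.

**2020 Mathematics Subject Classification :** 90C25; 65K05; 47J25; 90C60.

## 1 Introduction

Let $H$ be a real Hilbert space and let $f,g:H\to\mathbb R\cup\{+\infty\}$ be proper, lower-semicontinuous and convex. We consider the problem

$$\min_{x\in H}\ F(x):=f(x)+g(x),\tag{1.1}$$

and denote its solution set by $\Omega$. When $f$ is differentiable, the basic method for (1.1) is the forward-backward iteration $x^{k+1}=y^k$, where

$$y^k=\operatorname{prox}_{\alpha_kg}(x^k-\alpha_k\nabla f(x^k)).\tag{1.2}$$

In 2016, Bello Cruz and Nghia [1] chose $\alpha_k$ as the largest number in $\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ for which

$$\alpha_k\|\nabla f(y^k)-\nabla f(x^k)\|\le\delta\|y^k-x^k\|,\tag{1.3}$$

where $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,\frac12)$. They obtained weak convergence when $\nabla f$ is bounded and uniformly continuous on bounded subsets of $\operatorname{dom}g$; see also Salzo [2].

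In 2019, Kankam, Pholasa and Cholamjiak [3] combined (1.2) and (1.3) with the hybrid projection step of Haugazeau [4] and of Nakajo and Takahashi [5]:

$$\begin{cases}C_k=\{x\in\operatorname{dom}g:\|y^k-x\|\le\|x^k-x\|\},\\ Q_k=\{x\in\operatorname{dom}g:\langle x-x^k,x^0-x^k\rangle\le0\},\\ x^{k+1}=P_{C_k\cap Q_k}(x^0).\end{cases}\tag{1.4}$$

**Theorem 1.1.** [3, Theorem 3.1] *Let $\Omega\neq\emptyset$, let $\operatorname{dom}g$ be closed, and let $f$ be Fréchet differentiable on an open set containing $\operatorname{dom}g$. Suppose that $\nabla f$ is bounded and uniformly continuous on bounded subsets of $\operatorname{dom}g$. If $\inf_k\alpha_k>0$, then the sequence (1.4) converges strongly to $P_\Omega(x^0)$.*

They proved the same for a variant based on the shrinking projection method of [6]. The condition $\inf_k\alpha_k>0$ holds for Lipschitz gradients, but in general the stepsizes given by (1.3) may tend to zero [1]. Moreover, Theorem 1.1 gives no rate.

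A uniform rate of convergence to $P_\Omega(x^0)$ requires an additional hypothesis; compare [7]. A common one is the growth condition $F-\min F\ge\mu\operatorname{dist}(\cdot,\Omega)^p$. The closest result known to us is due to Chen, Shi, Jiang and Wang [8, Theorem 3.8]. For a Lipschitz gradient, their penalty method reaches distance $\varepsilon$ from $P_\Omega(x^0)$ in $O(\varepsilon^{-(p-1)}\log\frac1\varepsilon)$ steps, with a penalty parameter computed from $p$ and $\mu$. The accelerated Tikhonov schemes of [9, 10] also assume a Lipschitz gradient. Methods that adapt to unknown smoothness or growth are given in [11–14], but their aim is to make $F$ small and not to approach a prescribed minimizer.

In this paper, we keep the projection step of (1.4) and change the way in which $C_k$ is produced. For the resulting algorithms we prove the following.

1. The conclusion of Theorem 1.1 holds as soon as $\Omega\ne\emptyset$ and $f$ is finite near $\overline{\operatorname{dom}g}$ (Theorems 3.2 and 3.5).
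2. Under the hypotheses of Theorem 1.1 on $f$ and $g$, the gradient has a concave modulus of continuity $\omega$ on the region visited. For every such $\omega$, and every growth function $\varphi$ as in Definition 2.2, we obtain an explicit rate in norm, although the algorithms know neither function (Theorems 3.3 and 3.5). For $\omega(t)=Mt^\nu$ and $\varphi(t)=\mu t^p$, the error after $N$ evaluations is $O(N^{-(1+3\nu)/(4p-2-2\nu)})$.
3. If $\dim H=\infty$ and $\varphi(t)\le t\omega(t)/384$, this rate is optimal in the worst case, even among randomized methods that know $\omega$ and $\varphi$ (Theorem 3.6).

Our main contribution is the combination of 2 and 3 for gradients that are not Lipschitz. We make no claim about the speed of (1.4) itself.

The difficulty is as follows. Our sets $C_k$ depend on a regularization weight $\lambda$ and an accuracy $r$. For a Lipschitz gradient, the cost of building $C_k$ can be bounded independently of $r$. For other moduli it depends on both parameters, and the correct coupling $\lambda r^2\approx\varphi(r^2)$ involves the unknown $\varphi$. Searching over a grid would lose a logarithmic factor. We observe that, scale by scale, estimating $\min F$ is much cheaper than locating $P_\Omega(x^0)$. Hence the search can be confined to that cheaper task, and the resulting estimate then selects $\lambda$ and $r$.

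Several tools are borrowed. The accelerated step has the form used in [15, 16], and the slack in its linesearch is Nesterov's [11]. The estimate of $\min F$ uses restarts, as in [12, 13, 17]. The selection of $\lambda$ resembles Morozov's discrepancy principle [18]. The lower bound smooths a maximum of shifted affine functions, following Guzmán and Nemirovski [19], and treats random queries by near-orthogonality, as in [20].

Sect. 2 collects notation and auxiliary facts. Sect. 3 contains the algorithms, their analysis and the lower bound. Sect. 4 treats a model from signal recovery, and Sect. 5 concludes.

## 2 Preliminaries

For a nonempty closed convex set $C\subseteq H$, the metric projection $P_C$ satisfies

$$\langle y-P_Cx,\,x-P_Cx\rangle\le0\quad\text{for all }x\in H,\ y\in C.\tag{2.1}$$

For $b>0$, the point $\operatorname{prox}_{bg}(x)$ is the minimizer of $bg+\frac12\|\cdot-x\|^2$.

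**Fact 2.1.** [21] *Let $f,g$ be proper, lower-semicontinuous and convex.*

*(i) The subdifferential $\partial f$ is nonempty and locally bounded at every point of $\operatorname{int}\operatorname{dom}f$.*

*(ii) If $\operatorname{dom}g$ meets $\operatorname{int}\operatorname{dom}f$, then $\partial(f+g)=\partial f+\partial g$.*

*(iii) The map $\operatorname{prox}_{bg}$ is nonexpansive, and $x=\operatorname{prox}_{bg}(x-b\xi)$ if and only if $-\xi\in\partial g(x)$. As $b\downarrow0$, $\operatorname{prox}_{bg}(x)$ converges strongly to the projection of $x$ onto $\overline{\operatorname{dom}g}$.*

**Definition 2.2.** A *modulus* is a continuous, concave and nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A *growth function of order $p>1$* is a continuous function $\varphi:[0,1]\to[0,1]$ that vanishes exactly at $0$ and for which $\varphi(t)/t^p$ is nondecreasing.

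For a modulus, $\omega(t)/t$ is nonincreasing. A growth function is strictly increasing and satisfies $\varphi(t)\le t$. For real $r,n>0$, put

$$\Delta(r,n)=rn^{-1/2}\omega(rn^{-3/2}).$$

As a function of $n$, this decreases continuously and strictly from $\infty$ to $0$. For $\delta>0$, let $n(r,\delta)$ be the solution of $\Delta(r,n)=\delta$. Our bounds are expressed through

$$\mathcal N(\varepsilon)=n(\varepsilon,\varphi(\varepsilon^2)),\qquad0<\varepsilon\le1.$$

**Lemma 2.3.** *For $r,\delta>0$ and $c\ge1$,*

$$c^{1/2}n(r,\delta)\le n(r,\delta/c)\le c^2n(r,\delta),\tag{2.2}$$

$$n(cr,\delta)\ge c\,n(r,\delta),\qquad n(cr,c^2\delta)\le n(r,\delta).\tag{2.3}$$

*In particular,*

$$n(r,\lambda r^2)\ge n(1,\lambda)\ge\lambda^{-1/2}n(1,1)\quad\text{for }r,\lambda\in(0,1].\tag{2.4}$$

*Proof.* Let $n=n(r,\delta)$. The monotonicity of $\omega(t)$ and of $\omega(t)/t$ gives

$$\Delta(r,c^{1/2}n)\ge\delta/c\ge\Delta(r,c^2n),\qquad\Delta(cr,cn)\ge\delta,\qquad\Delta(cr,n)\le c^2\delta.$$

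Since $\Delta$ decreases in its second argument, (2.2) and (2.3) follow. Taking $c=1/r$ in (2.3) and $c=1/\lambda$ in (2.2) yields (2.4). □

## 3 Main Results

We work under two assumptions.

**(B1)** The functions $f,g$ are proper, lower-semicontinuous and convex, and $\Omega\ne\emptyset$.

**(B2)** A closed convex set $X$ is given with $\operatorname{dom}g\subseteq X\subseteq\operatorname{int}\operatorname{dom}f$.

In the setting of Theorem 1.1 these hold with $X=\operatorname{dom}g$. If $f$ is real-valued, one may take $X=H$. For $x\in X$, let $f'(x)$ be a fixed element of $\partial f(x)$, so that $f'=\nabla f$ in the differentiable case. Fix $x^0\in X$, $\sigma>0$ and $\theta\in(0,1)$, and write

$$\bar x=P_\Omega(x^0),\qquad d=\|x^0-\bar x\|,\qquad F_*=\min F.$$

By Fact 2.1(ii), there is $\xi\in\partial f(\bar x)$ with $-\xi\in\partial g(\bar x)$.

The following procedure performs accelerated forward-backward steps on $F+\frac\lambda2\|\cdot-w\|^2$, starting from $s$.

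**Linesearch 3.1.** $\mathrm{FB}(w,s,\lambda,r)$, *where $w,s\in X$, $\lambda>0$ and $r\in(0,1]$.*

**Input.** *Set $A=0$, $u=v=s$ and $\alpha=\min\{\sigma,1/\lambda\}$.*

**While** $\lambda A<2$, *let $a>0$ solve $a^2=\alpha(A+a)$ and compute*

$$\tau=\frac a{A+a},\qquad b=\frac a{1+\lambda(A+a)},\qquad z=(1-\tau)u+\tau v,$$

$$v^+=\operatorname{prox}_{bg}\big(v-b[f'(z)+\lambda(v-w)]\big),\qquad u^+=(1-\tau)u+\tau v^+.$$

*If*

$$\langle f'(u^+)-f'(z),u^+-z\rangle\le\frac{\|u^+-z\|^2}{2\alpha}+\frac{\tau\lambda r^2}2,\tag{3.1}$$

*replace $(A,u,v)$ by $(A+a,u^+,v^+)$. Otherwise replace $\alpha$ by $\theta\alpha$.*

**End While**

**Output.** *$y=u$, $v$ and $\beta=\lambda A\ge2$.*

One pass through the loop is called a *trial*, and it is *accepted* if (3.1) holds. A trial uses one proximal step and two evaluations of $f'$, both at points of $X$. In every trial,

$$\tau a=\alpha,\qquad\tau^2A=\alpha(1-\tau),\qquad\sqrt{A+a}-\sqrt A\ge\frac{\sqrt\alpha}2,\qquad\tau\ge\frac{\sqrt{\alpha\lambda}}2.\tag{3.2}$$

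The first three relations follow from $a^2=\alpha(A+a)$. The last follows from $\alpha\lambda\le1$ if $\tau\ge\frac12$, and from the second relation and $A<2/\lambda$ otherwise.

**Lemma 3.1.** *Assume (B1) and (B2). Then Linesearch 3.1 stops after finitely many trials, and its output satisfies, for all $x\in\operatorname{dom}g$,*

$$\frac{2\beta}\lambda\big(F(y)-F(x)\big)+\beta\|y-w\|^2+(1+\beta)\|v-x\|^2\le\|s-x\|^2+\beta\big(\|w-x\|^2+r^2\big).\tag{3.3}$$

*Put $\varrho^2=\max\{\|s-\bar x\|^2,\|w-\bar x\|^2\}+r^2$. All the points $u,v,z$ lie within distance $\varrho$ of $\bar x$, and in every trial*

$$\|u^+-z\|\le2\tau\varrho+\alpha\|f'(z)-\xi\|.\tag{3.4}$$

*Proof.* The argument has three steps.

**Step 1** Show that (3.3) holds, with $y=u$ and $\beta=\lambda A$, after every accepted trial. Consider such a trial. Put $A^+=A+a$, $\Phi=F+\frac\lambda2\|\cdot-w\|^2$ and

$$L(x)=f(z)+\langle f'(z),x-z\rangle+g(x)+\tfrac\lambda2\|x-w\|^2.$$

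Then $L$ is convex and $L\le\Phi$. The point $v^+$ minimizes $2aL+(1+\lambda A)\|\cdot-v\|^2$. By strong convexity,

$$2aL(v^+)+\|v^+-v\|^2+(1+\lambda A^+)\|v^+-x\|^2\le2a\Phi(x)+(1+\lambda A)\|v-x\|^2.$$

By convexity of $f$, the difference $\Phi(u^+)-L(u^+)$ is at most the left side of (3.1). Since $u^+-z=\tau(v^+-v)$ and $A^+\tau^2=\alpha$, convexity of $L$ gives

$$2A^+\Phi(u^+)\le2A\Phi(u)+2aL(v^+)+\|v^+-v\|^2+a\lambda r^2,$$

where the term $A\Phi(u)$ is absent if $A=0$. Adding the two inequalities shows that the quantity

$$2A(\Phi(u)-\Phi(x))+(1+\lambda A)\|v-x\|^2-\lambda Ar^2$$

does not increase. Its initial value is $\|s-x\|^2$, which proves the claim.

**Step 2** Show the distance bounds. Step 1 with $x=\bar x$ gives $\|v-\bar x\|\le\varrho$. The same bound holds for $u$ and $z$, which are convex combinations of the successive points $v$. Since $b\lambda<1$, the point $v-b\lambda(v-w)$ lies between $v$ and $w$. Fact 2.1(iii) therefore gives

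$$\|v^+-\bar x\|\le\varrho+b\|f'(z)-\xi\|.$$

As $u^+-z=\tau(v^+-v)$ and $\tau b\le\tau a=\alpha$, we obtain (3.4).

**Step 3** Show that the procedure stops. Suppose it does not. Then $A<2/\lambda$ throughout, so the third relation in (3.2) forces $\alpha\to0$. We claim that $z$ and $u^+$ converge strongly to points of $X$.

If no trial is accepted, then $z=s$, $u^+=v^+$ and $b\to0$, so the claim follows from Fact 2.1(iii). Otherwise $A$ is eventually bounded away from zero, and $\tau\to0$ by (3.2). We have $Au=\sum_ia_iv_i^+$, where the sum runs over the trials accepted so far. These $v_i^+$ are bounded and $\sum_ia_i\le2/\lambda$, so $u$ converges to some $\hat u\in X$. Then $z\to\hat u$, and $u^+\to\hat u$ by (3.4) and Fact 2.1(i). This proves the claim.

By Fact 2.1(i), there is $\Lambda$ such that $\|f'(u^+)-f'(z)\|\le\Lambda$ in all late trials. The left side of (3.1) is then at most $\|u^+-z\|^2/(2\alpha)+\alpha\Lambda^2/2$. By (3.2), $\alpha\Lambda^2\le\tau\lambda r^2$ for small $\alpha$. Thus all late trials are accepted, which contradicts $\alpha\to0$. □

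Given the current iterate $x^k$, the operation $\mathrm{Cut}(\lambda,r)$ computes $(y^k,v^k,\beta_k)=\mathrm{FB}(x^0,x^k,\lambda,r)$ and then

$$\begin{cases}C_k=\{x\in X:(1+\beta_k)\|v^k-x\|^2+\beta_k\|y^k-x^0\|^2\le\|x^k-x\|^2+\beta_k(\|x^0-x\|^2+r^2)\},\\ Q_k=\{x\in X:\langle x-x^k,x^0-x^k\rangle\le0\},\\ x^{k+1}=P_{C_k\cap Q_k}(x^0).\end{cases}\tag{3.5}$$

It returns $y^k$ and increases $k$ by one. The terms $\|x\|^2$ cancel in the definition of $C_k$, so $C_k\cap Q_k$ is described in $X$ by two affine inequalities. Formally, $\lambda=0$ with a single accepted trial gives the sets in (1.4).

**Algorithm 3.1.** *(step 0) Set $k=0$ and $j=1$.*

*(step 1) Let $c^0$ be the point returned by $\mathrm{Cut}(1/j,1/j)$.*

*(step 2) For $i=1,\dots,\lfloor2^{j/2}\rfloor$, run*

$$\mathrm{FB}(c^{i-1},c^{i-1},2^{2i-l},2^{-i}),\qquad l=0,1,2,\dots,$$

*until $\lfloor2^j/i^2\rfloor$ trials have been spent on this $i$. Let $c^i$ be a point with the least value of $F$ among $c^{i-1}$ and the outputs $y$ of these calls. After the last $i$, set $\ell=F(c^i)$.*

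*(step 3) Run the stages $\delta=1,\frac12,\frac14,\dots$ in this order, until $2^j$ trials have been spent in this step. Stage $\delta$ performs*

$$\mathrm{Cut}\big(\lambda,\min\{1,\sqrt{\delta/\lambda}\}\big),\qquad\lambda=1,\tfrac12,\tfrac14,\dots,$$

*and ends as soon as a returned point $y$ satisfies $F(y)\le\ell+7\delta$.*

*(step 4) Increase $j$ by one and return to (step 1).*

*A call that is unfinished when its budget runs out is discarded.*

We refer to (step 1)–(step 3) as *round $j$*. The first of these steps guarantees convergence, the second estimates $F_*$, and the third produces the rate.

**Theorem 3.2.** *Assume (B1) and (B2). Then Algorithm 3.1 is well defined, and $(x^k)$ converges strongly to $\bar x=P_\Omega(x^0)$.*

*Proof.* Put

$$E_k=d^2-\|x^k-x^0\|^2,\qquad D(y)=d^2-\|y-x^0\|^2.$$

**Step 1** Show that $\Omega\subseteq C_k\cap Q_k$ for all $k$. For $x\in\Omega$, the first term of (3.3) is nonnegative, so $\Omega\subseteq C_k$. Also $Q_0=X\supseteq\Omega$. If $\Omega\subseteq Q_k$, then $C_k\cap Q_k$ is nonempty, closed and convex. Hence $x^{k+1}$ exists, and (2.1) gives $\Omega\subseteq C_k\cap Q_k\subseteq Q_{k+1}$. By Lemma 3.1 and the budgets, each round is finite and contains at least one cut.

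**Step 2** Estimate the effect of one cut. Every $x\in Q_k$ satisfies $\|x-x^k\|^2\le\|x-x^0\|^2-\|x^k-x^0\|^2$. Taking $x=\bar x$ and $x=x^{k+1}$, we get

$$\|x^k-\bar x\|^2\le E_k\le d^2,\qquad\|x^{k+1}-x^k\|^2\le E_k-E_{k+1}.\tag{3.6}$$

Let the $k$-th cut have parameters $\lambda,r$. From (3.3) with $x=\bar x$, (3.6) and $\beta_k\ge2$, we obtain

$$F(y^k)-F_*\le\frac\lambda2\Big(D(y^k)+\frac{E_k}2+r^2\Big).\tag{3.7}$$

Since $x^{k+1}\in C_k$, (3.6) also gives

$$\|y^k-x^0\|^2\le\tfrac12(E_k-E_{k+1})+d^2-E_{k+1}+r^2,$$

that is,

$$3E_{k+1}\le E_k+2D(y^k)+2r^2.\tag{3.8}$$

**Step 3** Show that $E_k\to0$. By (3.6), $E_k$ decreases to some $E\ge0$. Let $k_j$ be the index of the cut in (step 1) of round $j$. The sequence $(y^{k_j})$ is bounded by Lemma 3.1, and $F(y^{k_j})\to F_*$ by (3.7). Since $F$ is weakly lower-semicontinuous, all weak cluster points of $(y^{k_j})$ lie in $\Omega$. Weak lower semicontinuity of the norm then gives $\limsup_jD(y^{k_j})\le0$. Passing to the limit in (3.8) along $(k_j)$ yields $3E\le E$. So $E=0$, and $x^k\to\bar x$ by (3.6). □

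We turn to the rate. Let

$$X_0=\{x\in X:\|x-\bar x\|\le d+2\},\qquad X_1=\Big\{x\in X:\|x-\bar x\|\le3(d+2)+\sigma\sup_{z\in X_0}\|f'(z)-\xi\|\Big\}.$$

For a modulus $\omega$ and a growth function $\varphi$ of order $p>1$, consider the following conditions.

**(B3)** $\|f'(x)-f'(y)\|\le\omega(\|x-y\|)$ for all $x,y\in X_1$.

**(B4)** $F(x)-F_*\ge\varphi(\min\{1,\operatorname{dist}(x,\Omega)\})$ for all $x\in X_0$.

The hypotheses of Theorem 1.1 on $f$ and $g$ imply (B3) for some $\omega$. Indeed, $X_1$ is then bounded and convex, and a uniformly continuous map on a convex set has a subadditive modulus of continuity. Such a modulus has a concave majorant that is at most twice as large [22, Chapter 2].

Let $x(N)$ be the latest iterate $x^k$ available after $N$ trials. All trials are counted, including the rejected and the discarded ones. The numbers of projections and of evaluations of $F$ are then at most $N$ each.

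**Theorem 3.3.** *Assume (B1)–(B4), and let $R\ge\max\{1,d\}$. There is a constant $C$, depending only on $\omega,p,R,\sigma,\theta$, such that for every $\varepsilon\in(0,1]$ Algorithm 3.1 satisfies*

$$\|x(N)-\bar x\|\le12R\varepsilon\quad\text{for all }N\ge C\mathcal N(\varepsilon).$$

*Proof.* Below, $K_1,K_2,\dots$ depend only on $\omega,p,R,\sigma,\theta$. Put $\delta_*=\varphi(\varepsilon^2)\le1$. Let $\psi=\varphi^{-1}$ on $[0,\varphi(1)]$ and $\psi=1$ on $[\varphi(1),\infty)$. By Definition 2.2,

$$\psi(c\delta)\le c^{1/p}\psi(\delta)\quad(c\ge1),\qquad\psi(\delta)\ge\delta\quad(\delta\le1).\tag{3.9}$$

Set $h(\delta)=n(\sqrt{\psi(\delta)},\delta)$ and $\kappa=(p-1)/(2p)$. For $c\ge1$, (3.9) and Lemma 2.3 give

$$h(c\delta)\le n\big(c^{1/(2p)}\sqrt{\psi(\delta)},c\delta\big)\le n\big(\sqrt{\psi(\delta)},c^{1-1/p}\delta\big)\le c^{-\kappa}h(\delta).\tag{3.10}$$

In particular,

$$\mathcal N(\varepsilon)=h(\delta_*)\ge\delta_*^{-\kappa}n(1,1).\tag{3.11}$$

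The rest of the proof has five steps.

**Step 1** Show that in every call of FB, even if it is run to its end, $u,z\in X_0$ and $u^+\in X_1$. In a cut, $\varrho^2\le d^2+1$ by (3.6). In particular, $\|c^0-\bar x\|^2\le d^2+1$. In part $i$ of (step 2), we have $\varrho^2=\|c^{i-1}-\bar x\|^2+4^{-i}$ and $\|c^i-\bar x\|\le\varrho$. By induction, $\varrho^2\le d^2+2$ in every call. Lemma 3.1 now gives the claim.

**Step 2** Show that a call with parameters $\lambda,r$ needs at most

$$K_1\big(1+n(r,\lambda r^2)\big)\tag{3.12}$$

trials. Write $n=n(r,\lambda r^2)$. In a given trial, put $m=(\alpha\lambda)^{-1/2}\ge1$, $t=\|u^+-z\|$ and $t_0=rm^{-3/2}$. By Step 1 and (B3), the left side of (3.1) is at most $t\omega(t)$.

Suppose that $m\ge16n$. By (2.2), $\Delta(r,m)\le\lambda r^2/4$, which means $t_0\omega(t_0)\le\lambda r^2/(4m)$. If $t\le t_0$, then $t\omega(t)\le\tau\lambda r^2/2$, because $\tau\ge1/(2m)$. If $t>t_0$, then

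$$t\omega(t)\le t^2\frac{\omega(t_0)}{t_0}\le\frac{t^2\lambda m^2}4=\frac{t^2}{4\alpha}.$$

In both cases the trial is accepted.

A rejection multiplies $m$ by $\theta^{-1/2}$. Hence, throughout the call,

$$m\le\bar m:=\max\{1,(\sigma\lambda)^{-1/2},16n\theta^{-1/2}\},$$

and there are at most $2\log\bar m/\log(1/\theta)$ rejections. By (3.2), an accepted trial increases $\sqrt{\lambda A}$ by at least $1/(2\bar m)$, so at most $1+3\bar m$ trials are accepted. Finally, $\lambda^{-1/2}\le\max\{1,n/n(1,1)\}$ by (2.4). This proves (3.12).

**Step 3** Show that, for a suitable $K_2$, every round with $2^j\ge K_2\mathcal N(\varepsilon)$ has $\ell-F_*\le\delta_*$. Let $I\ge1$ be the least integer with $2^{-I}\le\varepsilon^2$, and put $\rho_i=\max\{2^{-i},\varepsilon^2\}$ for $1\le i\le I$. Then $\rho_i=2^{-i}$ for $i<I$, and $\rho_I=\varepsilon^2\le2^{1-I}$. It suffices to prove by induction that

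$$F(c^i)-F_*\le\varphi(\rho_i),\qquad1\le i\le I.\tag{3.13}$$

At the start of part $i$, we have $\operatorname{dist}(c^{i-1},\Omega)^2\le8R^24^{-i}$. For $i=1$ this follows from Step 1, and for $i\ge2$ from the induction hypothesis and (B4). Apply (3.3) with $w=s=c^{i-1}$ and $x=P_\Omega(c^{i-1})$. The output of the call with index $l$ satisfies

$$F(y)-F_*\le2^{2i-l}\big(\operatorname{dist}(c^{i-1},\Omega)^2+4^{-i}\big)\le9R^22^{-l}.$$

Let $l_i$ be the least integer with $9R^22^{-l_i}\le\varphi(\rho_i)$, so that $2^{-l_i}>\varphi(\rho_i)/(18R^2)$. Then (3.13) holds if the calls $l=0,\dots,l_i$ are completed. By (3.12) and Lemma 2.3, the number $N_i$ of trials that they need satisfies

$$N_i\le K_1(l_i+1)+4K_1n(2^{-i},2^{-l_i})\le K_1(l_i+1)+K_3\,n(\rho_i,\varphi(\rho_i)).$$

Both $i$ and $l_i+1$ are at most $1+\log_2(18R^2/\delta_*)$. So $i^2(l_i+1)\le K_4\mathcal N(\varepsilon)$ by (3.11). For the other term, (2.3) with $c=\rho_i^{-1/2}$ and (3.10) give

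$$n(\rho_i,\varphi(\rho_i))\le\sqrt{\rho_i}\,h(\varphi(\rho_i))\le2^{(1-i)/2}\mathcal N(\varepsilon).$$

The factor $2^{(1-i)/2}$ absorbs $i^2$, which is why dividing the budget costs only a constant. Thus $i^2N_i\le K_2\mathcal N(\varepsilon)$, with $K_2$ independent of $i$, $j$ and $\varepsilon$. If $2^j\ge K_2\mathcal N(\varepsilon)$, then $i\le2^{j/2}$ and $N_i\le\lfloor2^j/i^2\rfloor$. The required calls are therefore completed, and (3.13) follows.

**Step 4** Show that, if $\ell-F_*\le\delta_*$, then the stages $\delta\ge\delta_*$ of (step 3) need at most $K_5\mathcal N(\varepsilon)$ trials in total and end with $E_k\le128R^2\varepsilon^2$. We ignore the budget in this step. Fix such a stage and put $T=2R^2\psi(\delta)\ge2\delta$. For $y\in X_0$ we have

$$D(y)\le\min\{d^2,2d\operatorname{dist}(y,\Omega)\}\le2R^2\min\{1,\operatorname{dist}(y,\Omega)\}.$$

Writing $G_k=F(y^k)-F_*$, we deduce from (B4) and (3.9) that

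$$D(y^k)\le2R^2\psi(G_k)\le T\max\{1,G_k/\delta\}.\tag{3.14}$$

Suppose that $E_k\le64T$ when the stage begins. This is true for $\delta=1$, and by (3.6) it persists during the stage. If a cut of the stage has $\lambda\le\delta/(4T)$ and $G_k>\delta$, then (3.7), (3.14) and $\lambda r^2\le\delta$ give

$$G_k\le\frac{G_k}8+4\delta+\frac\delta2.$$

So every cut with $\lambda\le\delta/(4T)$ has $G_k\le7\delta$, and it ends the stage because $\ell\ge F_*$. Since $\lambda$ starts at $1>\delta/(4T)$ and is halved each time, the stage uses only values

$$\lambda\ge\lambda_\delta:=\delta/(8T).$$

At its last cut, $G_k\le\ell-F_*+7\delta\le8\delta$. Hence $D(y^k)\le8T$ by (3.14). Also $r^2\le\delta/\lambda\le8T$. By (3.8),

$$E_{k+1}\le\tfrac13(64T+16T+16T)=32T.$$

As $\psi(\delta)\le2\psi(\delta/2)$, the next stage begins with the required bound. The last stage under consideration has $\delta<2\delta_*$, so it ends with $E_k\le64R^2\psi(2\delta_*)\le128R^2\varepsilon^2$.

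It remains to count the trials. For $r=\min\{1,\sqrt{\delta/\lambda}\}$, put $\gamma(\lambda)=n(r,\lambda r^2)$. By (3.12) and (2.4), the corresponding cut needs at most $K_6\gamma(\lambda)$ trials. We have $\gamma(\lambda)=n(1,\lambda)$ for $\lambda\le\delta$, and $\gamma(\lambda)=n(\sqrt{\delta/\lambda},\delta)$ for $\lambda\ge\delta$. By Lemma 2.3, $\sqrt\lambda\,\gamma(\lambda)$ is nonincreasing. Summing a geometric series, we see that the stage needs at most $4K_6\gamma(\lambda_\delta)$ trials.

For $\lambda=\lambda_\delta$ we have $r\ge\sqrt{\psi(\delta)}$. Hence (2.3) and (2.2) give

$$\gamma(\lambda_\delta)\le n\big(\sqrt{\psi(\delta)},\delta/(16R^2)\big)\le256R^4h(\delta).$$

By (3.10), the sum of $h(\delta)$ over the stages $\delta\ge\delta_*$ is at most $\mathcal N(\varepsilon)/(1-2^{-\kappa})$. This proves the claim.

**Step 5** Complete the count. Let $J\ge1$ be the least integer with $2^J\ge\max\{K_2,K_5\}\mathcal N(\varepsilon)$. By Steps 3 and 4, $E_k\le128R^2\varepsilon^2$ at the end of round $J$. By (3.6), the current iterate and all later ones are within $12R\varepsilon$ of $\bar x$.

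In round $j$, (step 2) and (step 3) together use at most $3\cdot2^j$ trials. By (3.12) and Lemma 2.3, (step 1) uses at most $K_1(1+j^6n(1,1))$ trials. So the first $J$ rounds use at most $K_72^J$ trials. Since $\mathcal N(\varepsilon)\ge n(1,1)$, this is at most $C\mathcal N(\varepsilon)$. □

**Corollary 3.4.** *Assume (B1)–(B4) with $\omega(t)=Mt^\nu$ and $\varphi(t)=\mu t^p$, where $M>0$, $\nu,\mu\in(0,1]$ and $p>1$. Then Algorithm 3.1 satisfies*

$$\|x(N)-\bar x\|=O\Big(N^{-\frac{1+3\nu}{2(2p-1-\nu)}}\Big).$$

*Proof.* Here $\mathcal N(\varepsilon)=\big(M\mu^{-1}\varepsilon^{-(2p-1-\nu)}\big)^{2/(1+3\nu)}$. For large $N$, apply Theorem 3.3 with the $\varepsilon$ for which $C\mathcal N(\varepsilon)=N$. □

Theorem 3.3 is not limited to powers. For example, if $\omega(t)=t\log(e/t)$ on $(0,1]$ and $\varphi(t)=\mu t^2$, the same algorithm has error $O(\sqrt{\log N}/N)$.

The shrinking projection method can be treated in the same way.

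**Algorithm 3.2.** *Proceed as in Algorithm 3.1, with the last line of (3.5) replaced by*

$$x^{k+1}=P_{C_0\cap\dots\cap C_k}(x^0).$$

**Theorem 3.5.** *Theorems 3.2 and 3.3 and Corollary 3.4 hold for Algorithm 3.2 under the same hypotheses.*

*Proof.* As before, $\Omega\subseteq C_k$, so the iterates exist. By (2.1), $C_0\cap\dots\cap C_{k-1}\subseteq Q_k$ for $k\ge1$, and $Q_0=X$. Hence $\Omega\subseteq Q_k$ and $x^{k+1}\in C_k\cap Q_k$ for all $k$. These are the only properties of the projection step used after Step 1 of Theorem 3.2. □

We finally show that $\mathcal N(\varepsilon)$ cannot be improved, already for $g=0$. A *randomized first-order method with $N$ queries* chooses points $z_1,\dots,z_N$, receives $(f(z_j),\nabla f(z_j))$ after each choice, and outputs a point $z_{N+1}$. Each $z_j$ is a measurable function of a random seed and of the earlier answers. The method may depend on $x^0$, $\omega$, $\varphi$ and $\varepsilon$.

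**Theorem 3.6.** *Let $H$ be infinite dimensional and $x^0\in H$. Let $\omega$ be a modulus and $\varphi$ a growth function such that*

$$\varphi(t)\le t\omega(t)/384,\qquad0\le t\le1.\tag{3.15}$$

*Let $\varepsilon\in(0,1]$ and $1\le N\le2^{-21}\mathcal N(\varepsilon)$. For every randomized first-order method with $N$ queries, there is a convex Fréchet differentiable $f:H\to\mathbb R$ with the following properties. For $g=0$, we have $\Omega\neq\emptyset$ and $d\le1$, the inequalities in (B3) and (B4) hold on all of $H$, and*

$$\|z_{N+1}-P_\Omega(x^0)\|\ge\varepsilon/16$$

*with probability at least $\frac12$.*

*Proof.* We may assume that $x^0=0$. Put

$$m=2N,\quad s=\frac{\varepsilon^2}{16},\quad s_i=\Big(2-\frac im\Big)s,\quad\eta=2\sqrt{ms},\quad\rho=\frac s{4m\eta}=\frac\varepsilon{32m^{3/2}}.$$

Let $e_0,\dots,e_m$ be orthonormal vectors, to be selected in Step 4. Write $x^\perp=x-\langle x,e_0\rangle e_0$, and define

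$$L_0(x)=1-2\langle x,e_0\rangle,\qquad L_i(x)=\tfrac12+s_i-\langle x,e_0+\eta e_i\rangle\quad(1\le i\le m),$$

$$q_j=\max\{0,L_0,\dots,L_j\}\quad(1\le j\le m).$$

Extend $\varphi$ by $\varphi(t)=\varphi(1)t$ for $t\ge1$, and set

$$\Gamma(t)=\int_0^{4t}\frac{\varphi(u)}u\,du,\qquad W(t)=\frac1{24}\int_0^t\omega(u)\,du,\qquad\Psi(x)=W(|\langle x,e_0\rangle|)+W(\|x^\perp\|).$$

The functions $\Gamma$ and $W$ are convex and increasing on $[0,\infty)$, with

$$\Gamma'(t)=\varphi(4t)/t,\qquad\Gamma(t)\ge\varphi(2t),\qquad W(t)\ge t\omega(t)/48.$$

Define

$$f_j(x)=\min_{\hat x\in H}\{\Gamma(q_j(\hat x))+\Psi(x-\hat x)\},\qquad f=f_m.\tag{3.16}$$

The minimum is attained because $\Psi$ is coercive. Each $f_j$ is convex and continuous, depends only on $e_0,\dots,e_j$, and satisfies $f_j\le f$.

**Step 1** Show that $\nabla f_j$ has modulus $\omega$. Let $V(a)=\omega(\|a\|)a/\|a\|$, with $V(0)=0$. If $\|a\|\ge\|b\|$ and $a\ne b$, the monotonicity of $\omega(t)$ and of $\omega(t)/t$, together with $\|a\|\ge\|a-b\|/2$, gives

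$$\|V(a)-V(b)\|\le\frac{\omega(\|a\|)}{\|a\|}\big(\|a-b\|+\|a\|-\|b\|\big)\le4\omega(\|a-b\|).$$

So $\nabla\Psi$ has modulus $\frac{4\sqrt2}{24}\omega\le\frac14\omega$. Let $\hat x$ attain the minimum in (3.16), and put $\zeta=\nabla\Psi(x-\hat x)$. Using $\hat x$ as a candidate for $f_j(y)$, we get

$$B(y,x):=f_j(y)-f_j(x)-\langle\zeta,y-x\rangle\le\tfrac14\|y-x\|\,\omega(\|y-x\|).$$

Since $f_j$ is convex, it is Fréchet differentiable at $x$ with gradient $\zeta$, and $B\ge0$. For $t=\|y-x\|$ and any $a$ with $\|a\|=t$,

$$\langle\nabla f_j(y)-\nabla f_j(x),a\rangle\le B(y+a,x)-B(y,x)\le\tfrac12t\,\omega(2t)\le t\omega(t).$$

This proves the claim.

**Step 2** Verify the growth condition and find $\bar x$. Clearly $\min f=0$ and $\Omega=\{q_m=0\}$. Since $x+q_m(x)e_0\in\Omega$, we have $q_m\ge\operatorname{dist}(\cdot,\Omega)$. Let $t=\operatorname{dist}(x,\Omega)$. Every $\hat x$ satisfies $q_m(\hat x)\ge t/2$ or $\|x-\hat x\|\ge t/2$. By (3.15),

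$$f(x)\ge\min\{\Gamma(t/2),W(t/\sqrt8)\}\ge\min\{\varphi(t),t\omega(t)/384\}\ge\varphi(\min\{1,t\}).$$

Next, all of $L_0,\dots,L_m$ vanish at the point

$$\bar x=\frac12e_0+\sum_{i=1}^m\frac{s_i}\eta e_i=\Big(\frac12-\sum_{i=1}^m\frac{s_i}{\eta^2}\Big)e_0+\sum_{i=1}^m\frac{s_i}{\eta^2}(e_0+\eta e_i).$$

The coefficients on the right are nonnegative, because $s\le s_i\le2s$ and $\eta^2=4ms$. Hence $\langle\bar x,x-\bar x\rangle\ge0$ for all $x\in\Omega$, so this point is $P_\Omega(0)$. Moreover, $d^2\le\frac14+s\le1$.

**Step 3** Show that, if $1\le j<m$ and $|\langle z,e_i\rangle|\le\rho$ for all $i\ge j$, then $f(z)=f_j(z)$ and $\nabla f(z)=\nabla f_j(z)$. Let $\hat z$ attain the minimum defining $f_j(z)$. Put $\hat q=q_j(\hat z)$ and $a=(z-\hat z)^\perp$. Optimality gives

$$\nabla\Psi(z-\hat z)\in\Gamma'(\hat q)\,\partial q_j(\hat z),$$

where $\Gamma'(0)=0$. Taking components orthogonal to $e_0$, we obtain

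$$a\in\operatorname{span}\{e_1,\dots,e_j\},\qquad\omega(\|a\|)\le24\eta\,\Gamma'(\hat q).\tag{3.17}$$

Suppose that $L_i(\hat z)>\hat q$ for some $i>j$. By (3.17), $|\langle\hat z,e_i\rangle|=|\langle z,e_i\rangle|\le\rho$. Therefore

$$\hat q<L_i(\hat z)\le\tfrac12L_0(\hat z)+s_i+\eta\rho\le\tfrac12\hat q+2s,$$

so $\hat q<4s$. Also

$$0<L_i(\hat z)-L_j(\hat z)\le-\frac sm+\eta(2\rho+\|a\|)=\eta(\|a\|-2\rho),$$

so $\|a\|>2\rho$. Inserting both bounds in (3.17) gives

$$\frac{\omega(\varepsilon m^{-3/2})}{16}\le\omega(2\rho)\le24\eta\,\Gamma'(4s)=\frac{48\sqrt m\,\varphi(\varepsilon^2)}\varepsilon.$$

Thus $\Delta(\varepsilon,m)\le768\varphi(\varepsilon^2)$, and (2.2) yields $m\ge768^{-2}\mathcal N(\varepsilon)$. This contradicts $m\le2^{-20}\mathcal N(\varepsilon)$.

Consequently $q_m(\hat z)=\hat q$, and so $f(z)\le f_j(z)$. The differentiable function $f-f_j\ge0$ therefore vanishes at $z$, and so does its gradient.

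**Step 4** Choose the vectors $e_i$. Fix an orthonormal sequence $(b_l)_{l\ge0}$, and put $l_0=0$ and $e_0=b_0$. For $j=1,\dots,N+1$ in turn, let $z_j$ be the random point produced by the method when each earlier query $z_i$ is answered by $(f_i(z_i),\nabla f_i(z_i))$. This definition involves only $e_0,\dots,e_{j-1}$. For every value of the seed, $\langle z_j,b_l\rangle\to0$ as $l\to\infty$. So there is a deterministic index $l_j>l_{j-1}$ with

$$\mathbb P\Big(\sup_{l\ge l_j}|\langle z_j,b_l\rangle|>\rho\Big)\le\frac1{2(N+1)}.$$

Put $e_j=b_{l_j}$. For $N+1<j\le m$, put $l_j=l_{j-1}+1$ and $e_j=b_{l_j}$.

With probability at least $\frac12$, we have $|\langle z_j,e_i\rangle|\le\rho$ for all $j\le N+1$ and $i\ge j$. On this event, Step 3 shows that all the answers agree with those of $f$. Hence $z_{N+1}$ is the output of the method on $f$. Using the $N$ coordinates $e_{N+1},\dots,e_m$, we conclude that

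$$\|z_{N+1}-\bar x\|\ge\sqrt N\Big(\frac s\eta-\rho\Big)\ge\sqrt N\cdot\frac78\cdot\frac\varepsilon{8\sqrt{2N}}\ge\frac\varepsilon{16}.\qquad\square$$

**Remark 3.7.** If $g=0$, $\Omega\ne H$ and the inequalities in (B3) and (B4) hold on $H$, then necessarily $\varphi(t)\le t\omega(t)$. For such problems, (3.15) only asks for a constant margin. When $g$ makes $F$ grow faster than this, Theorem 3.3 still applies, but we do not claim that it is sharp. In particular, Theorem 3.6 shows that the exponent in Corollary 3.4 is optimal when $\dim H=\infty$, $p\ge1+\nu$ and $\mu\le M/384$.

## 4 Application to Signal Recovery

The algorithms of [3] were tested on the LASSO problem. We consider the more general model

$$\min_{x\in\mathbb R^m}\ \frac1q\|Bx-y\|_q^q+\gamma\|x\|_1,\qquad1<q\le2,\ \gamma>0,\tag{4.1}$$

where $B$ is a matrix and $y$ is the observed vector. The case $q=2$ is the LASSO problem. Smaller values of $q$ reduce the influence of outliers, but the gradient of the first term is then in general not Lipschitz.

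**Corollary 4.1.** *For problem (4.1) with $X=\mathbb R^m$, Algorithms 3.1 and 3.2 satisfy*

$$\|x(N)-P_\Omega(x^0)\|=O\big(N^{-(3q-2)/(8-2q)}\big).$$

*Proof.* Let $f$ and $g$ be the two terms of (4.1). The objective is coercive, so (B1) and (B2) hold. Condition (B3) holds with $\omega(t)=Mt^{q-1}$ for some $M>0$. To verify (B4), put

$$\pi(x)=g(x)-g(\bar x)+\langle\nabla f(\bar x),x-\bar x\rangle.$$

This function is nonnegative and is a maximum of finitely many affine functions. Since $|t|^q$ is strongly convex on bounded intervals, for each bounded set there is $c>0$ such that

$$F(x)-F_*\ge c\|B(x-\bar x)\|^2+\pi(x)$$

on that set. It follows that $\Omega=\{x:Bx=B\bar x,\ \pi(x)\le0\}$.

By Hoffman's theorem [23], the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Hence $\operatorname{dist}(x,\Omega)\le c'(\|B(x-\bar x)\|+\pi(x))$ for some $c'$. As $\pi$ is bounded on $X_0$, (B4) holds with $\varphi(t)=\mu t^2$ for some $\mu\in(0,1]$. Now apply Corollary 3.4 and Theorem 3.5 with $\nu=q-1$ and $p=2$. □

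The rate is $O(N^{-1})$ for $q=2$ and $O(N^{-1/2})$ for $q=3/2$, with no change in the algorithms. These are upper bounds only, since Theorem 3.6 does not apply to a fixed finite dimensional problem.

## 5 Conclusions

We have constructed hybrid and shrinking projection algorithms whose half-spaces come from an accelerated forward-backward linesearch. Under (B1) and (B2), they converge strongly to the nearest minimizer, without the stepsize and differentiability assumptions of [3]. Under (B3) and (B4), they reach error $O(\varepsilon)$ within $O(\mathcal N(\varepsilon))$ evaluations, with no knowledge of the modulus of continuity or of the growth function. In infinite dimensions and under (3.15), this is the best possible order, so knowing these two functions improves the worst case by constant factors only. We have not optimized the constants or tested the algorithms numerically.

## References

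[1] J.Y. Bello Cruz, T.T.A. Nghia, On the convergence of the forward-backward splitting method with linesearches, Optimization Methods and Software 31 (6) (2016) 1209-1238.

[2] S. Salzo, The variable metric forward-backward splitting algorithm under mild differentiability assumptions, SIAM Journal on Optimization 27 (4) (2017) 2153-2181.

[3] K. Kankam, N. Pholasa, P. Cholamjiak, Hybrid forward-backward algorithms using linesearch rule for minimization problem, Thai Journal of Mathematics 17 (3) (2019) 607-625.

[4] Y. Haugazeau, Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes, Thèse, Université de Paris, 1968.

[5] K. Nakajo, W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, Journal of Mathematical Analysis and Applications 279 (2) (2003) 372-379.

[6] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, Journal of Mathematical Analysis and Applications 341 (1) (2008) 276-286.

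[7] H. Zhang, L. Chen, J. Xu, J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, arXiv:2409.06530 (2024).

[8] P. Chen, X. Shi, R. Jiang, J. Wang, Penalty-based methods for simple bilevel optimization under Hölderian error bounds, arXiv:2402.02155 (2024).

[9] M. Karapetyants, S.C. László, A Nesterov type algorithm with double Tikhonov regularization: fast convergence of the function values and strong convergence to the minimal norm solution, arXiv:2308.05056 (2023).

[10] R.I. Boţ, E. Chenchene, E.R. Csetnek, D.A. Hulett, Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389 (2025).

[11] Yu. Nesterov, Universal gradient methods for convex optimization problems, Mathematical Programming 152 (2015) 381-404.

[12] V. Roulet, A. d'Aspremont, Sharpness, restart, and acceleration, SIAM Journal on Optimization 30 (1) (2020) 262-289.

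[13] J. Renegar, B. Grimmer, A simple nearly optimal restart scheme for speeding up first-order methods, Foundations of Computational Mathematics 22 (2022) 211-256.

[14] L. Jiang, K. Tang, Z. Zhang, Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness, arXiv:2607.11878 (2026).

[15] A. Auslender, M. Teboulle, Interior gradient and proximal methods for convex and conic optimization, SIAM Journal on Optimization 16 (3) (2006) 697-725.

[16] P. Tseng, On accelerated proximal gradient methods for convex-concave optimization, manuscript, 2008.

[17] A.S. Nemirovskii, Yu.E. Nesterov, Optimal methods of smooth convex minimization, USSR Computational Mathematics and Mathematical Physics 25 (2) (1985) 21-30.

[18] V.A. Morozov, On the solution of functional equations by the method of regularization, Soviet Mathematics Doklady 7 (1966) 414-417.

[19] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, Journal of Complexity 31 (1) (2015) 1-14.

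[20] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, Advances in Neural Information Processing Systems 29 (2016).

[21] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[22] R.A. DeVore, G.G. Lorentz, Constructive Approximation, Springer, Berlin, 1993.

[23] A.J. Hoffman, On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards 49 (4) (1952) 263-265.
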